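# REPEATED SMOOTHING WITH LOCAL LINEAR DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

The local linear density estimator turns counts in equal bins into values on the same grid, so it can be applied again to its own output. We ask whether its boundary correction survives this. For the normal weight function, the iterates are shown to converge for every bandwidth and every grid of at least three bins, because each pass reduces the total variation of the fitted slope. For small bandwidths not below the bin width, the exact order of their $L_p$ operator norms is found, and the limit is a line governed by the data near the two boundaries. For twice continuously differentiable densities and fine bins, a large number $k$ of passes with a small total amount of smoothing adds a boundary term of order $k^{1/2}/n$ to the mean integrated squared error, unless the density vanishes at both ends.

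*AMS subject classification.* 62G07.

*Key words and phrases.* Boundary correction, binned data, iterated smoothing, smoother matrix, heat equation.

**1. Introduction.** Local linear fitting removes the boundary bias of a kernel density estimator with no special treatment of the boundary [see Lejeune and Sarda (1992), Jones (1993) and Cheng, Fan and Marron (1997)]. Cheng (1997) applied the fit to bin counts and built a plug-in selector on the fact that its asymptotically optimal bandwidth $h_*$ is that of the conventional estimator. The numerical work there uses the normal weight function. Without boundaries or binning, $k$ passes of normal smoothing with bandwidth $h$ are the same as one pass with bandwidth $hk^{1/2}$. This identity underlies the description of smoothing as heat flow in Chaudhuri and Marron (2000) and Botev, Grotowski and Kroese (2010). The present article asks what remains of it at a boundary. Do repeated local linear fits converge, what is their limit, and is $h_*k^{-1/2}$ a good bandwidth for $k$ passes?

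The local linear smoother matrix is not symmetric and in general has negative entries, so the usual arguments do not apply. Buja, Hastie and Tibshirani (1989) developed a convergence theory for symmetric shrinking smoothers, which does not cover running lines. Gordon (1995) obtained stability for methods that take weighted averages. Cornillon, Hengartner and Matzner-Løber (2008) and Park, Lee and Ha (2009) studied iterations of the local constant smoother. Huang and Chen (2008) replaced the local polynomial matrix by a symmetric one, and Luati and Proietti (2010) approximated its eigenvalues by treating the boundary rows as a perturbation. For difference approximations to the heat equation, Varah (1970) and Osher (1972) derived maximum norm stability from a spectral condition on the boundary rows. Such a condition must be checked for each scheme, while here the number of boundary rows grows without bound. We know of no earlier proof that the local linear matrix has spectral radius one for all bandwidths.

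For the normal weight and equal bins, we prove this by showing that the derivative of the fitted slope evolves like the density of a killed Markov chain. The same chain yields sharp bounds on all powers of the matrix. Their behavior is unlike that of symmetric smoothers. Repeated cubic spline smoothing tends to the least squares line. Repeated local linear smoothing with a small bandwidth instead takes a Lipschitz curve close to the chord through its two endpoints. The boundary values freeze, and their noise spreads inward. For a smooth nonlinear density that is positive at a boundary, the resulting loss is negligible if and only if $k=o(n^{2/5})$.

Section 2 defines the estimators and gives the finite sample results. Section 3 treats the mean integrated squared error and the bandwidth. Section 4 shows that growth of the norms is shared by a wide class of boundary corrections. Section 5 contains the proofs.

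**2. Repeated local linear estimators.** Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. Divide the interval into $g\ge3$ bins of width $b=1/g$, with centers $x_i=(i-1/2)b$ and counts $c_i$. For $u\in\mathbb R^g$ and $x\in[x_1,x_g]$, let $\alpha_u(x)$ and $\beta_u(x)$ solve

$$\min_{\alpha,\beta}\sum_{i=1}^g\{u_i-\alpha-\beta(x_i-x)\}^2K\Big(\frac{x_i-x}{h}\Big).$$

Define the matrix $S$ by $(Su)_i=\alpha_u(x_i)$. The estimator after $k$ passes is

$$\big(\widehat f_{h,k}(x_i)\big)_{i\le g}=S^k\big(n^{-1}b^{-1}c_i\big)_{i\le g},$$

and $k=1$ gives the estimator of Cheng (1997). Call $u$ *linear* if the points $(x_i,u_i)$ lie on a line. Such vectors are fixed by $S$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put

$$J(u)=\int_{x_1}^{x_g}|\beta_u'(x)|\,dx .$$

THEOREM 1. *Let $K=\phi$, $g\ge3$ and $h>0$.*

(i) *$J(Su)<J(u)$ unless $u$ is linear. If $\beta_u$ is nondecreasing on $[x_1,x_g]$, so is $\beta_{Su}$.*

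(ii) *The eigenvalue $1$ of $S$ has algebraic multiplicity two, and all other eigenvalues have modulus less than $1$. The powers $S^k$ converge to a projection $S^\infty$ onto the linear vectors.*

Let $\|S^k\|_p$ be the operator norm on $\ell_p$, and let $d_j=\min(x_j-x_1,x_g-x_j)$.

THEOREM 2. *Let $K=\phi$ and $b\le h\le1/10$. There are absolute constants $c,C>0$ such that, for $1\le k\le\infty$ and $1\le p\le\infty$,*

$$c\min(k^{1/2},h^{-1})^{1/p}\le\|S^k\|_p\le C\min(k^{1/2},h^{-1})^{1/p}. \tag{1}$$

*The entries of the limit satisfy*

$$|S^\infty_{ij}|\le C\,\frac bh\Big(1+\frac{d_j}{h}\Big)^{-2}. \tag{2}$$

*If $|u_i-u_j|\le\lambda|x_i-x_j|$ for all $i,j$, then $S^\infty u$ is uniformly within $C\lambda h\log(1/h)$ of the line through $(x_1,u_1)$ and $(x_g,u_g)$.*

REMARK 1. The iteration is therefore stable in the maximum norm, although the largest singular value of $S^k$ grows like $k^{1/4}$ until it reaches order $h^{-1/2}$. By (2), all the bins farther than $rh$ from the boundaries together receive absolute weight $O(1/r)$ in the limit.

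**3. The choice of bandwidth.** Write $R(\psi)=\int\psi^2$ and $\theta_{2,2}=R(f'')$. The equivalent kernel of one pass at the point $ch$ is

$$K^*_{0,c}(u)=\frac{s_2-us_1}{s_2s_0-s_1^2}\,\phi(u)\,I(u\ge-c),\qquad s_j=\int_{-c}^\infty t^j\phi(t)\,dt$$

[see Cheng (1997), equation (4)]. The equivalent kernels of $m$ passes at the boundary itself are

$$K_1=K^*_{0,0},\qquad K_{m+1}(y)=\int_0^\infty K_m(c)K^*_{0,c}(y-c)\,dc,\qquad y\ge0.$$

Let $U_\tau$ solve $\partial_\tau U=\frac12U''$ on $[0,1]$, starting from $f$, with the end values held at $f(0)$ and $f(1)$. Let $A_\tau$ be the solution starting from $0$ with end values $1$ and $0$. Thus $U_\infty$ is the chord of $f$, and $A_\infty(x)=1-x$. Errors are measured on the grid:

$$\mathrm{MISE}=b\sum_{i=1}^gE\{\widehat f_{h,k}(x_i)-f(x_i)\}^2.$$

CONDITION 1. (i) $K=\phi$, and $f$ has two continuous derivatives on $[0,1]$.

(ii) As $n\to\infty$, we have $h\to0$, $b/h\to0$, $k\to\infty$ and $\tau=kh^2\to\tau_0\in[0,\infty]$.

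THEOREM 3. *The kernels $K_m$ converge locally uniformly to a continuous function $K_\infty$, with $\int_0^\infty K_\infty=1$ and $|K_\infty(y)|\le C(1+y)^{-2}$. Under Condition* 1,

$$nh\operatorname{Var}\widehat f_{h,k}(x_1)\to f(0)R(K_\infty), \tag{3}$$

*and the following statements hold.*

(i) *If $\tau_0=0$, then, with $\gamma=2(\sqrt2-1)\pi^{-1/2}R(K_\infty)>0$,*

$$\mathrm{MISE}=\frac{\tau^2}{4}\theta_{2,2}+\frac{R(\phi)}{n\tau^{1/2}}+\gamma\{f(0)+f(1)\}\frac{k^{1/2}}{n}+o\Big(\tau^2+\frac1{n\tau^{1/2}}+\frac{k^{1/2}}n\Big). \tag{4}$$

(ii) *If $\tau_0>0$, then $\max_i|E\widehat f_{h,k}(x_i)-U_{\tau_0}(x_i)|\to0$, and*

$$\widehat f_{h,k}(x_i)-E\widehat f_{h,k}(x_i)=W_0A_{\tau_0}(x_i)+W_1A_{\tau_0}(1-x_i)+r_i,$$

*where $b\sum_iEr_i^2=o\{(nh)^{-1}\}$,*

$$W_0=\frac1{nh}\sum_jK_\infty\Big(\frac{x_j-x_1}h\Big)(c_j-Ec_j),$$

*and $W_1$ is the same sum with $x_g-x_j$ in place of $x_j-x_1$.*

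REMARK 2. Suppose that $\theta_{2,2}>0$ and $f(0)+f(1)>0$. Then the estimator is inconsistent in case (ii), since $U_{\tau_0}\ne f$. In case (i), the first two terms of (4) are those of one pass with bandwidth $hk^{1/2}$. They are minimized by

$$h=h_*k^{-1/2},\qquad h_*=\Big\{\frac{R(\phi)}{n\theta_{2,2}}\Big\}^{1/5},$$

and their minimum has order $n^{-4/5}$. The third term does not involve $h$. Hence, with sufficiently fine bins, a bandwidth satisfying Condition 1 can match the optimal one-pass MISE if and only if $k=o(n^{2/5})$. It can make the MISE tend to zero if and only if $k=o(n^2)$.

REMARK 3. At the boundary the loss begins at once. If $f(0)>0$, the variance in (3) keeps the order $(nh)^{-1}$ of a single pass, however many passes follow. In case (i) this is larger, by a factor of order $k^{1/2}$, than the variance of one pass with bandwidth $hk^{1/2}$.

**4. Other weight functions.** One case can be solved by inspection. Let $K$ be symmetric, positive on $(-1,1)$ and zero elsewhere, and let $b<h\le2b$. The fit at an end bin interpolates two points, and every other fit is a symmetric three-point average. So $S$ is the transition matrix of a random walk absorbed at the ends, and $S^\infty u$ is exactly the chord. Theorems 1–3 show that this picture persists for the normal weight with arbitrarily many bins per bandwidth, despite the negative entries.

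Some assumption on the weight is needed. Take $g=3$ and a symmetric $K$ that vanishes at $0$ and is positive at $b/h$ and $2b/h$. Then $S$ has trace zero, so its eigenvalues are $1$, $1$ and $-2$.

The growth in (1), however, comes from boundary correction itself.

THEOREM 4. *Let $b\le h\le1/10$. Let $S$ be any $g\times g$ matrix that fixes the linear vectors, has absolute row sums at most $\Lambda$, and has $S_{ij}=0$ for $|x_i-x_j|>h$. Suppose that its rows with $d_i\ge h$ are translates of one probability vector, symmetric about $x_i$ and with variance at least $h^2/\Lambda$. Then, for $k\ge1$ and $1\le p\le\infty$,*

$$\max_{1\le j\le k}\|S^j\|_p\ge c\min(k^{1/2},h^{-1})^{1/p},$$

*where $c>0$ depends only on $\Lambda$.*

For small $b/h$ this covers local linear fitting with any continuous symmetric density $K$ supported on $[-1,1]$. By (1), the normal weight attains the order of this lower bound. We have not proved the matching upper bound, or Theorem 1, for weights such as the Epanechnikov kernel.

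**5. Proofs.** Measure distance from $x_1$ in units of $h$. The grid becomes $\mathcal X=\{0,\delta,\dots,L\}$, where $\delta=b/h$ and $L=(g-1)\delta$, and vectors become functions on $\mathcal X$. Until the proof of Theorem 4, $K=\phi$. The reflection $y\mapsto L-y$ commutes with $S$, so each statement has a mirror image.

For $t\in[0,L]$, let $P_t$ be the law of a variable $Y$ on $\mathcal X$ with masses proportional to $\phi(y-t)$. This is an exponential family, so its mean $\mu(t)$ and variance $V(t)$ satisfy $\mu'=V>0$. Let $\ell^u_t$ be the least squares line for $u$ under $P_t$, with slope $\beta_u(t)$. Then $Su(y)=\ell_y^u(y)$. Let $\pi_t$ be the monic quadratic orthogonal to all lines under $P_t$.

Differentiating the normal equations gives, for every line $q$,

$$E_t\{q\,\partial_t\ell^u_t\}=E_t\{(u-\ell_t^u)\,q\,Y\}.$$

The choices $q=1$ and $q=Y$ yield

$$\partial_t\ell_t^u(y)=\beta_u'(t)\{y-\mu(t)\},\qquad \beta_u'(t)=E_t(u\pi_t)/V(t). \tag{5}$$

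For $s\in(0,L)\setminus\mathcal X$, define

$$e_s^+(y)=\{y-\mu(s)\}I(y>s),\qquad e_s^-(y)=\{\mu(s)-y\}I(y<s).$$

Integrating (5) from either end, we obtain

$$Su=\ell_0^u+\int_0^Le_s^+\,\beta_u'(s)\,ds=\ell_L^u+\int_0^Le_s^-\,\beta_u'(s)\,ds. \tag{6}$$

Let $F_s(t)$ be the fitted slope of $e_s^+$ at $t$. Since $e_s^+-e_s^-=y-\mu(s)$, the fitted slope of $e_s^-$ is $F_s(t)-1$.

LEMMA 1. *For all $t\in[0,L]$, $0<F_s(t)<1$ and $F_s'(t)\ge0$.*

PROOF. We first show that

$$E_t(Y\mid Y>s)>\mu(s). \tag{7}$$

The left side is nondecreasing in $t$, so take $t=0$. Let $a=j\delta$ be the first grid point to the right of $s$. As $\mu(s)<\mu(a)$, it suffices to prove $\mu(a)\le E_0(Y\mid Y\ge a)$. If $a\ge L/2$, pairing points symmetric about $a$ gives $\mu(a)\le a$, which is enough. Otherwise put $w_i=\phi(i\delta)$, $j'=g-1-j>j$ and

$$Q_0=\sum_{i=j}^{j'}w_i,\qquad Q_1=\sum_{i=j}^{j'}(i-j)w_i,\qquad Q=\sum_{i=-j}^{j-1}w_i\ge2jw_j.$$

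Since $w_i\le w_j$ for $i\ge j$,

$$Q_0^2=\sum_{i=j}^{j'} w_i^2+2\sum_{i=j}^{j'}w_i\sum_{j\le l<i}w_l\le w_jQ_0+2w_jQ_1.$$

Thus $j(Q_0-w_j)\le QQ_1/Q_0$, and

$$\frac{\mu(a)-a}{\delta}=\frac{Q_1+j(Q_0-w_j)}{Q_0+Q}\le\frac{Q_1}{Q_0}.$$

Finally, $a+\delta Q_1/Q_0=E_0(Y\mid a\le Y\le j'\delta)\le E_0(Y\mid Y\ge a)$. This proves (7).

For any function $q$, with $\bar q=E_t(q\mid Y>s)$,

$$\frac{E_t(qe_s^+)}{P_t(Y>s)}=\operatorname{Cov}_t(q,Y\mid Y>s)+\bar q\,\{E_t(Y\mid Y>s)-\mu(s)\}. \tag{8}$$

For $q(y)=y-\mu(t)$, the covariance is nonnegative and $\bar q>0$. Hence $F_s(t)>0$. The mirror image of this statement is $F_s(t)<1$.

Now take $q=\pi_t$, and suppose first that $\bar q\ge0$. As $E_t\pi_t=0$, some grid point $y_0<s$ has $\pi_t(y_0)\le0$. By convexity, $\{\pi_t\le\bar q\}$ is an interval containing $y_0$. So on $(s,\infty)$ the function $\pi_t-\bar q$ changes sign at most once, from negative to positive. The covariance in (8) is therefore nonnegative, and $E_t(\pi_te_s^+)\ge0$.

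If instead $\bar q<0$, then $E_t(\pi_t\mid Y<s)>0$, and the mirror argument gives $E_t(\pi_te_s^-)\ge0$. The two expectations are equal, because $e_s^+-e_s^-$ is a line. In both cases (5) gives $F_s'(t)\ge0$. $\square$

PROOF OF THEOREM 1. By (6),

$$\beta_{Su}'(t)=\int_0^LF_s'(t)\,\beta_u'(s)\,ds.$$

Lemma 1 shows that nonnegativity of the derivative is preserved, and that

$$\int_0^L|\beta_{Su}'|\le\int_0^L\{F_s(L)-F_s(0)\}\,|\beta_u'(s)|\,ds<\int_0^L|\beta_u'|$$

unless $\beta_u'\equiv0$. In that case $\ell_t^u=\ell_0^u$ by (5), so $E_t(u-\ell_0^u)=0$ for all $t\in[0,L]$. The functions $t\mapsto e^{ty}$, $y\in\mathcal X$, are linearly independent, so $u$ is linear. This proves (i).

It follows that $J$ is a norm on the quotient of $\mathbb R^g$ by the linear vectors. By compactness of the unit sphere, $S$ induces an operator of norm less than $1$ there. This gives the assertions on eigenvalues. Also $S^{k+1}u-S^ku=(S-I)S^ku$ decays geometrically, since $S-I$ annihilates lines. Hence $S^ku$ converges, and its limit is linear. $\square$

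From now on $\delta\le1$ and $L\ge9$, as the assumptions of Theorem 2 imply. Let $\nu$ be $\delta$ times counting measure on $\delta\mathbb Z$, and take norms with respect to $\nu$. Write $S^k(x,y)$ for the matrix entry divided by $\delta$, so that $S^k(\cdot,y)$ is the image of a unit mass at $y$. Put

$$d(y)=\min(y,L-y),\qquad\rho_k=\min(k^{1/2},L),\qquad\|u\|_*=\int_{\mathcal X}(1+y)^2|u|\,d\nu .$$

Constants do not depend on $\delta$, $L$ or $k$.

The masses of $P_t$ lie between two constant multiples of $\delta\phi(y-t)$. Hence $|\mu(t)-t|\le C$, $c\le V(t)\le C$ and $|\pi_t(y)|\le C\{1+(y-t)^2\}$. Consequently,

$$|\ell_t^u(t)|+|\beta_u(t)|+|\beta_u'(t)|\le C\int_{\mathcal X}e^{-(y-t)^2/4}|u(y)|\,d\nu(y). \tag{9}$$

LEMMA 2. *For $k\ge1$, the function $v=S^ku$ satisfies*

$$\|v\|_\infty\le C\|u\|_*,\qquad\|v\|_1\le C\rho_k\|u\|_*,\qquad|v(L)|\le CL^{-1}\|u\|_*,$$

$$|v(y)-v(y')|\le C\rho_k^{-1}(1+|y-y'|)\,\|u\|_* .$$

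*Moreover, $S^ke_s^-(0)\ge s-C$.*

PROOF. By Lemma 1 we can define a Markov chain $(\xi_k,M_k)$, started at $(s,\mu(s))$, with three kinds of move from such a state:

- to $(t,\mu(t))$, with density $F_s'(t)$ on $(0,L)$;
- with probability $F_s(0)$, to $\xi=-\infty$, with $M$ the zero of the line fitted to $e_s^+$ at $0$;
- with probability $1-F_s(L)$, to $\xi=+\infty$, with $M$ the zero of the line fitted to $e_s^-$ at $L$.

States with $\xi=\pm\infty$ are absorbing. Let $\zeta$ be the absorption time. Formula (6) says that

$$Se_s^+(y)=E\{(y-M_1)I(y>\xi_1)\},\qquad Se_s^-(y)=E\{(M_1-y)I(y<\xi_1)\}.$$

Subtracting gives $EM_1=\mu(s)$, so $M_k$ is a martingale. Since $S$ fixes lines, induction gives

$$S^ke_s^-(y)=E\{(M_k-y)I(y<\xi_k)\}. \tag{10}$$

We check that $M$ is absorbed within a bounded distance of the corresponding end. Put $m=E_0(Y\mid Y>s)$. By (8), its value on absorption at the left is

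$$\mu(0)-\frac{V(0)\{m-\mu(s)\}}{\operatorname{Var}_0(Y\mid Y>s)+\{m-\mu(0)\}\{m-\mu(s)\}} .$$

Comparing sums with integrals gives $\mu(0)<1.3$. For $s>2$, the fraction therefore lies between $0$ and $V(0)/0.7$. For $s<2$, the conditional variance is at least $c$ and $m\le C$, so the fraction is again bounded. The right end is symmetric. In particular, (10) at $y=0$ gives the last assertion of the lemma.

Choose a constant $C_0$ such that $N_k=M_k+C_0$ satisfies $N_k\ge\max\{1,\min(\xi_k,L)\}$. Then $N_0\le C(1+s)$ and

$$P(\xi_k=+\infty)\le N_0/L. \tag{11}$$

Apply (9) to $e_s^+$ when $t\le s$ and to $e_s^-$ when $t\ge s$. This gives

$$F_s'(t)\le Ce^{-|t-s|},\qquad F_s(0)\le Ce^{-s},\qquad1-F_s(L)\le Ce^{-(L-s)}.$$

Thus the increments of $N_k$ have bounded conditional variance. Also, because $F_s'\le C$ and $\mu'\ge c$, there is a constant $\epsilon>0$ with the following property. From any unabsorbed state, with probability at least $1/2$, the chain is absorbed or $N$ moves by at least $\epsilon$.

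For $r\ge1$, the submartingale $e^{-N_j/r}$ has total expected increase at most $1-e^{-N_0/r}\le N_0/r$. By convexity, when $N_j\le r$ its conditional expected increase is at least $cr^{-2}$ times the conditional probability that $|N_{j+1}-N_j|\ge\epsilon$. Absorption happens at most once, so

$$E\,\#\{j<\zeta:N_j\le r\}\le2+CrN_0 .$$

Also $P(\sup_jN_j>r)\le N_0/r$. Taking $r=(k+1)^{1/2}$, we find

$$P(\zeta>k)\le CN_0(k+1)^{-1/2},\qquad EN_k^2\le N_0^2+CE\min(\zeta,k)\le CN_0^2(k+1)^{1/2}. \tag{12}$$

The integrand in (10) is bounded by $CN_k$ and vanishes for $y>N_k$. Hence $S^ke_s^-$ has maximum norm at most $CN_0$ and $L_1$ norm at most $CEN_k^2$. The values of the integrand at $y$ and $y'$ differ by at most $(C+|y-y'|)I(\xi_k>-\infty)$. Its value at $L$ is at most $CI(\xi_k=+\infty)$ in modulus.

By (11) and (12), $S^{k-1}e_s^-$ therefore satisfies the four bounds of the lemma with $(1+s)^2$ in place of $\|u\|_*$. When $\rho_k=L$, the $L_1$ bound follows from the maximum norm bound.

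For general $u$, apply $S^{k-1}$ to the second formula in (6). By (9), $\int(1+s)^2|\beta_u'(s)|\,ds\le C\|u\|_*$. Also by (9), the slope of $\ell_L^u$ and its value at $L$ are at most $CL^{-2}\|u\|_*$ in modulus. The lemma follows. $\square$

We next compare $S$ with smoothing after point reflection, a device like that of Hall and Wehrly (1991). Extend $u$ to $u^e$ on $\delta\mathbb Z$ by

$$u^e(-y)=2u(0)-u^e(y),\qquad u^e(L+y)=2u(L)-u^e(L-y).$$

Thus $u^e$ is the chord of $u$ plus an odd function of period $2L$. Let $Z_j$ be a sum of $j$ independent variables on $\delta\mathbb Z$ with masses proportional to $\phi$, and let $\kappa_j$ be its $\nu$-density. The operators

$$H^ju(x)=Eu^e(x+Z_j),\qquad x\in\mathcal X,$$

are the powers of $H=H^1$, and they leave both end values unchanged. Explicitly,

$$H^ju(x)=u(0)a_j(x)+u(L)a_j(L-x)+\int_{\mathcal X}D_j(x,y)u(y)\,d\nu(y), \tag{13}$$

where $a_j=H^jI_{\{0\}}$ is uniformly bounded and

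$$D_j(x,y)=\sum_{m\in\mathbb Z}\{\kappa_j(x-y+2mL)-\kappa_j(x+y+2mL)\}.$$

The kernel $D_j$ is symmetric, vanishes when either argument is an endpoint, and has $\|D_j(\cdot,y)\|_1\le2$.

We need the bounds

$$|\Delta^m\kappa_j(x)|\le Cj^{-(m+1)/2}e^{-|x|/\sqrt j},\qquad0\le m\le3,\quad j\ge1, \tag{14}$$

where $\Delta u(x)=\{u(x+\delta)-u(x)\}/\delta$. To obtain them, let $|\eta|\le1$ and $|\omega|\le\pi/\delta$, and consider the lattice law with masses proportional to $\phi(y+\eta)$. Its characteristic function has modulus at most $Ce^{-\omega^2/2}$, by Poisson summation. For bounded $\omega$ the modulus is also at most $1-c\omega^2$, since the masses on $[-1,1]$ are at least $c\delta$. As $Ee^{-\eta Z_1}\le e^{C\eta^2}$, we obtain

$$|Ee^{i(\omega+i\eta)Z_1}|\le e^{C\eta^2-c\omega^2}.$$

Shifting the Fourier inversion integral to $\eta=\pm j^{-1/2}$ proves (14). In particular, $|D_j|\le C/\rho_j$.

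The inversion formula and (14) also give the local limit theorem as $j\to\infty$ and $\delta\to0$. Thus, if the mass of $Z_j$ is spread uniformly over cells of width $\delta$, its total variation distance from $N(0,j)$ tends to zero.

LEMMA 3. *Put $\varepsilon_j(u)=\max_xe^{d(x)}|(S-H)H^ju(x)|$ for $j\ge0$. Then*

$$\|S^ku-H^ku\|_\infty+\rho_k^{-1}\|S^ku-H^ku\|_1\le C\sum_{j<k}\varepsilon_j(u). \tag{15}$$

*Furthermore:*

(a) $\varepsilon_j(u)\le C(1+j)^{-3/2}\|u\|_\infty$;

(b) *$\varepsilon_j(u)\le C\lambda(1+j)^{-1}$ if $|u(y)-u(y')|\le\lambda(1+|y-y'|)$ for all $y,y'$;*

(c) *$\varepsilon_j(u)\le C\lambda(1+j)^{-1/2}$ if $|\Delta^2u|\le\lambda$;*

(d) *$\sum_j\varepsilon_j(u)\le C\{1+d(y)\}^{-2}$ if $u$ is a unit mass at $y\notin\{0,L\}$.*

PROOF. We have

$$S^k-H^k=\sum_{j<k}S^{k-1-j}(S-H)H^j.$$

Split $(S-H)H^ju$ at $L/2$. Apply Lemma 2 to the left part and its mirror image to the right part, and bound the term $j=k-1$ directly. This gives (15).

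Write $(S-H)u(x)=\int G(x,y)u^e(y)\,d\nu(y)$, where $G(x,y)=S(x,y)I(y\in\mathcal X)-\kappa_1(y-x)$. The kernel $G$ annihilates lines, and

$$|G(x,y)|\le C\exp\{-c\,d(x)^2-c(y-x)^2\}.$$

For $y\notin\mathcal X$ this holds because $|y-x|\ge d(x)$. For $y\in\mathcal X$ it holds because the moment sums defining the fit differ from their values on the whole lattice by $O(e^{-d(x)^2/4})$, while their determinant is bounded below.

By symmetry take $x\le L/2$, so that $|G(x,y)|\le Ce^{-c(x^2+y^2)}$. This bound settles the terms $j=0$ in (a)–(d).

For $j\ge1$, put $w=\kappa_j*u^e$. As $w-w(0)$ is odd, $w$ agrees with a line at $-\delta$, $0$ and $\delta$. Its distance from that line at $y$ is at most $|y|^3\max_{|z|\le|y|}|\Delta^3w(z)|$. Therefore

$$e^x|(S-H)H^ju(x)|\le C\sup_ze^{-|z|}\,|(\Delta^3\kappa_j*u^e)(z)|.$$

Now apply (14). For (a), subtract the chord from $u^e$. For (b), $u^e$ inherits the stated modulus up to a constant, $\Delta^3\kappa_j$ has integral zero, and $\int(1+|z|)|\Delta^3\kappa_j|\,d\nu\le C/j$. For (c), write the convolution as $\Delta\kappa_j*\Delta^2u^e$, and note that $|\Delta^2u^e|\le\lambda$.

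For (d), $u^e$ consists of signed unit masses at the points $y'=\pm y+2mL$. The right side is then at most $Cj^{-2}\sum_{y'}e^{-|y'|/\sqrt j}$. Its sum over $j$ is at most $C\sum_{y'}(1+|y'|)^{-2}\le C\{1+d(y)\}^{-2}$. $\square$

PROOF OF THEOREM 2. Put $B_k(x,y)=S^k(x,y)-D_k(x,y)$. Lemma 3(d) for interior $y$, and Lemma 2 with its mirror image for $y\in\{0,L\}$, give

$$\|B_k(\cdot,y)\|_\infty+\rho_k^{-1}\|B_k(\cdot,y)\|_1\le C\{1+d(y)\}^{-2}. \tag{16}$$

Hence $\|S^k\|_\infty\le C$ and $\|S^k\|_1\le C\rho_k$. As $0.9\le hL\le1$, the Riesz–Thorin theorem gives the upper bound in (1).

For the lower bound we may assume that $\rho_k$ exceeds a large constant, since $\|S^k\|_p\ge1$. By Lemma 2, there is an $s\le C$ with $S^ke_s^-(0)\ge2$. The increment bound in that lemma then gives $S^ke_s^-\ge1$ on $\mathcal X\cap[0,c\rho_k]$, while $\|e_s^-\|_p\le C$. This proves (1) for finite $k$, and hence for $k=\infty$.

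As $k\to\infty$ with the grid fixed, $Z_k$ becomes uniform modulo $2L$. So $D_k\to0$ and $H^ku$ tends to the chord of $u$. Thus (16) gives (2).

For the last assertion, subtract a constant so that $\|u\|_\infty\le\lambda$. Lemma 3(a) and (b) bound the distance from the chord by

$$C\lambda\sum_{j\ge1}\min(hj^{-1},j^{-3/2})\le C\lambda h\log(1/h).\qquad\square$$

PROOF OF THEOREM 3. Now $\delta\to0$ and $hL\to1$, and constants may depend on $f$. Fix $m$ and put $v=S^m(\cdot,y)$. Once $L\ge m^{1/2}$, Lemma 2 and the geometric mean of Lemma 3(a) and (b) give

$$\varepsilon_j(v)\le C(1+y)^2m^{-1/4}(1+j)^{-5/4}.$$

Hence, for all $k\ge m$,

$$\|S^k(\cdot,y)-H^{k-m}v\|_\infty\le C(1+y)^2m^{-1/4}. \tag{17}$$

For fixed $m$, Riemann sums dominated by (9) show that $S^m(0,y)-K_m(y)\to0$ uniformly for bounded $y$. Since $H$ preserves the value at $0$, (17) yields $|K_{m'}(y)-K_m(y)|\le C(1+y)^2m^{-1/4}$ for $m'\ge m$. Thus $K_\infty$ exists and is continuous. By (16), $|K_m(y)|\le C(1+y)^{-2}$. As $\int K_m=1$, the remaining assertions about $K_\infty$ follow.

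The extension of $I_{\{0\}}$ is $1-x/L$ plus a bounded sawtooth of period $2L$. The local limit theorem and the method of images therefore give $\max_x|a_{k-m}(x)-A_\tau(x/L)|\to0$. For bounded $y$, the other two terms in (13) for $H^{k-m}v$ tend to zero, by Lemma 2 and $|D_j|\le C/\rho_j$. Letting $n\to\infty$ and then $m\to\infty$ in (17), we obtain

$$\max_x|B_k(x,y)-K_\infty(y)A_\tau(x/L)|\to0\quad\text{uniformly for bounded }y. \tag{18}$$

The value $A_\tau(x)$ is the probability that Brownian motion from $x$ reaches $0$ before reaching $1$ and before time $\tau$. So it is decreasing in $x$ and at most $2\{1-\Phi(x\tau^{-1/2})\}$. As $\tau\to0$,

$$R(A_\tau)\sim4\tau^{1/2}\int_0^\infty(1-\Phi)^2=2(\sqrt2-1)\pi^{-1/2}\tau^{1/2}. \tag{19}$$

Put

$$\widetilde B(x,y)=K_\infty(y)A_\tau(x/L)+K_\infty(L-y)A_\tau(1-x/L).$$

This kernel also satisfies (16). Apply $\|w\|_2^2\le\|w\|_\infty\|w\|_1$ to each column of $B_k-\widetilde B$. By (16), (18) and the mirror image of (18),

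$$\iint(B_k-\widetilde B)^2\,d\nu\,d\nu=o(\rho_k). \tag{20}$$

Let $\bar f$ be the vector of bin averages of $f$. At the center corresponding to $x\in\mathcal X$, the multinomial covariance gives

$$n\operatorname{Var}\widehat f_{h,k}=h^{-1}\int S^k(x,y)^2\bar f(y)\,d\nu(y)-\{S^k\bar f(x)\}^2. \tag{21}$$

The last term is bounded, by (1). At $x=0$, relations (16) and (18) give (3).

Now sum (21) with weights $b$. By (16), $\iint|D_kB_k|\,d\nu\,d\nu\le C$. Also $\int D_k(x,y)^2d\nu(x)=D_{2k}(y,y)$. The two terms of $\widetilde B$ are concentrated at opposite ends in $y$, so (20) gives

$$nb\sum_i\operatorname{Var}\widehat f_{h,k}(x_i)=\int D_{2k}(y,y)\bar f(y)\,d\nu(y)+\{f(0)+f(1)\}R(K_\infty)\frac{R(A_\tau)}h+o(\rho_k).$$

Suppose that $\tau\to0$. Then $|D_{2k}(y,y)|\le Ck^{-1/2}$, and $D_{2k}(y,y)\sim(4\pi k)^{-1/2}$ when $d(y)k^{-1/2}\to\infty$. Since $\int\bar f\,d\nu=1/h$, the first term is asymptotic to $R(\phi)\tau^{-1/2}$. Together with (19), this gives the two variance terms of (4).

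Suppose instead that $\tau_0>0$. Then $\iint D_k^2\,d\nu\,d\nu\le CL/\rho_k=O(1)$, so (20) gives $\iint(S^k-\widetilde B)^2\,d\nu\,d\nu=o(1/h)$. This remains true when $A_\tau(x/L)$ and its reflection are replaced by the values of $A_{\tau_0}$ at the corresponding bin centers. Applying the variance formula (21) to the difference kernel proves the representation in (ii).

It remains to treat the bias. Let $u$ be the vector of values $f(x_i)$. Then $\|\bar f-u\|_\infty\le Cb^2$ and $|\Delta^2u|\le Ch^2$. By (1) and Lemma 3(a) and (c),

$$\|S^k\bar f-H^ku\|_\infty\le Cb^2+C\sum_{j=1}^k\min(h^2j^{-1/2},j^{-3/2})\le Ch\min(\tau^{1/2},1).$$

This is $o\{\min(\tau,1)\}$, because $k\to\infty$ and $h\to0$.

If $\tau_0>0$, the local limit theorem gives $H^ku\to U_{\tau_0}$ uniformly over the centers, which completes (ii). If $\tau\to0$, write

$$H^ku(x)-u(x)=\tfrac12E\{u^e(x+Z_k)+u^e(x-Z_k)-2u^e(x)\}.$$

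This is $O(\tau)$ everywhere. Since $EZ_k^2\sim k$ and $EZ_k^4\le Ck^2$, it equals $\frac12\tau f''(x_i)+o(\tau)$ uniformly for centers in compact subsets of $(0,1)$. The integrated squared bias is therefore $\frac14\tau^2\theta_{2,2}+o(\tau^2)$, and (4) follows. $\square$

PROOF OF THEOREM 4. Use the same rescaling, with constants now depending on $\Lambda$. We may assume that $k\le L^2$. Let $\sigma^2\in[1/\Lambda,1]$ be the variance of the interior rows, and put

$$v_j(x)=2\Big\{1-\Phi\Big(\frac{x}{\sigma(1+j)^{1/2}}\Big)\Big\}.$$

As a function of real $j$, this solves $\partial_jv=\frac12\sigma^2v''$. For $1\le x\le L-1$, Taylor's formula gives

$$|Sv_j(x)-v_{j+1}(x)|\le C(1+j)^{-2}e^{-x/\sqrt{1+j}}.$$

On $[0,2]$ we have $|v_j''|\le C(1+j)^{-3/2}$, because $v_j''(0)=0$. On $[L-2,L]$ we have $|v_j''|\le CL^{-2}$. Since $S$ fixes lines and has bounded absolute row sums, the same bounds hold for $|Sv_j-v_{j+1}|$ on $[0,1)$ and $(L-1,L]$, respectively. Hence $\sum_{j<k}\|Sv_j-v_{j+1}\|_p\le C$.

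Finally,

$$v_k=S^kv_0+\sum_{j<k}S^{k-1-j}(v_{j+1}-Sv_j),$$

where $\|v_0\|_p\le C$ and $\|v_k\|_p\ge ck^{1/(2p)}$. As $\|S\|_p\ge1$, taking norms proves the theorem. $\square$
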